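# Implicit functions and rank-one convex hulls of Jacobians

Claude

*Autonomous unpublished manuscript*

Let $\bar x$ be a zero of a Lipschitz mapping $F$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$. By a theorem of Jongen, Klatte and Tammer, this zero persists, remains locally unique and varies Lipschitz continuously under small Lipschitz perturbations of $F$, provided that the convex hull of the limiting Jacobians at $\bar x$ is nonsingular. We show that the convex hull is not needed. In every dimension it suffices that the set of limiting Jacobians can be shrunk to a point through nonsingular matrices by translations and dilations, and the analogous statement holds for generalized equations. For $n=2$ it suffices that the rank-one convex hull of the limiting Jacobians be contractible within the nonsingular matrices. For piecewise $C^1$ mappings, the latter condition is sufficient if and only if $n\le 3$. The first result is applied to stationary points of programs with $C^{1,1}$ data.

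*Key words:* Implicit function, limiting Jacobian, rank-one convex hull, generalized equation, strong regularity, stationary point.

## 1. Introduction

Let $D\subset\mathbb R^n$ be open and bounded, and let $L(D)$ be the space of Lipschitz mappings $D\to\mathbb R^n$, normed by $\|G\|_L=\max\{\|G\|_\infty,\operatorname{Lip}G\}$. For $F\in L(D)$, let $\partial_BF(\bar x)$ be the compact set of *limiting Jacobians*, that is, of limits of $\nabla F(x^k)$ along points of differentiability $x^k\to\bar x$. Its convex hull is Clarke's generalized Jacobian [2].

Jongen, Klatte and Tammer [8, Theorem 2.1] proved the following. If $F(\bar x)=0$ and this convex hull is nonsingular, then each $G$ close to $F$ has exactly one zero near $\bar x$, and the zero is a Lipschitz function of $G$. The hull cannot simply be omitted: the planar mapping $z\mapsto z^2/|z|$ is two-to-one, although all its limiting Jacobians have determinant $2$. We show that much less than the convex hull suffices.

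**(A)** For every $n$, the conclusion holds if $\partial_BF(\bar x)$ can be shrunk to a point by translations and dilations without meeting a singular matrix. This extends to inclusions $0\in F(x)+N(x)$ with an arbitrary multifunction $N$, nonsingularity being replaced by strong regularity of the linearized inclusion (Theorem 2.1).

**(B)** For $n=2$, the conclusion holds if the *rank-one convex hull* of $\partial_BF(\bar x)$ is contractible in $GL(2)$ (Theorem 3.1). The main step is that, for compact connected sets of $2\times2$ matrices, this topological condition is equivalent to the condition in (A) (Theorem 3.2). Block elimination then gives a criterion for every $n$ (Corollary 3.1).

**(C)** The statement (B) is also true for $n=3$ if $F$ is piecewise $C^1$. For every $n\ge4$ it is false, even for piecewise linear $F$ (Theorem 3.3). The case of general Lipschitz mappings with $n=3$ is not decided here.

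As an application of (A), we obtain Lipschitz stability of stationary points for programs with $C^{1,1}$ data, with Kojima's determinant condition [10] imposed only on the segments from one fixed matrix to the limiting Hessians.

Let us compare this with earlier work. Kummer [13] characterized Lipschitz invertibility by limits of difference quotients. For piecewise smooth and semismooth mappings there are characterizations involving the topological index [14, 5]. These use more information on $F$ than its set of Jacobians. Our conditions use that set alone, and are sufficient but not necessary. Izmailov [7] and Cibulka and Dontchev [1] treat generalized equations by means of convex sets of linearizations.

The closest nonconvex result is due to Kovalev and Onninen [12, Theorem 1]; see also [6] and, for piecewise smooth mappings, [11]. It yields local invertibility of $F$ when all segments from one fixed matrix to the limiting Jacobians are nonsingular. The idea of deforming $F$ by linear mappings is taken from [12] and from Kirchheim and Székelyhidi [9], where it is combined with the theory of quasiregular mappings. Theorem 2.1 admits arbitrary paths and a multivalued term, and its proof is elementary. Example 2.1 shows that both (A) and (B) reach beyond the segment condition. The proof of (B) uses the connectedness theorem of [9] and ideas from [16, 4]. Those papers study the components of rank-one convex hulls, whereas we need to control their loops.

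Sections 2 and 3 contain (A) and (B)–(C), respectively, and Section 4 deals with stationary points. We write $B(x,r)$ and $\mathring B(x,r)$ for closed and open balls, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The closed $\varepsilon$-neighborhood of a set $K$ is $K_\varepsilon$, and $\operatorname{Arg}$ is the principal argument.

## 2. An Implicit Function Theorem without convexity

Let $F\in L(D)$, let $N:\mathbb R^n\rightrightarrows\mathbb R^n$ be any multifunction, and let $\bar x\in D$ satisfy $0\in F(\bar x)+N(\bar x)$. Call a matrix $M$ *regular* if, for all $y$ near $0$, the inclusion
$$y\in F(\bar x)+M(x-\bar x)+N(x)$$
has exactly one solution in a fixed neighborhood of $\bar x$, and this solution is Lipschitz in $y$. This is strong regularity in the sense of Robinson [15]. Let $\kappa(M)$ be the infimum of the Lipschitz constants of the solution on neighborhoods of $y=0$. If $N=0$, regular means nonsingular and $\kappa(M)=\|M^{-1}\|$.

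**Definition 2.1.** A compact set $K\subset\mathbb R^{n\times n}$ is *shrinkable* if there are continuous paths $\lambda:[0,1]\to\mathbb R$ and $C:[0,1]\to\mathbb R^{n\times n}$ with $\lambda(0)=0$, $\lambda(1)=1$ and $C(1)=0$, such that $\lambda(t)A+C(t)$ is regular for all $A\in K$ and $t\in[0,1]$.

We consider sets $K$ with the following property, which holds in particular for $K=\partial_BF(\bar x)$:
$$\text{for each }\varepsilon>0,\quad \nabla F(x)\in K_\varepsilon\ \text{ for almost all }x\text{ in some neighborhood of }\bar x. \tag{1}$$

**Theorem 2.1** (Implicit Function Theorem). *Let $K$ be compact and shrinkable and satisfy* (1). *Put $\kappa=\max_{A\in K}\kappa(A)$. Let $\ell\ge0$ with $\kappa\ell<1$, and let $\gamma>\kappa/(1-\kappa\ell)$. Then there are $\mu,\nu>0$ such that, with*
$$\mathcal U=\{G\in L(D)\mid \|G-F\|_\infty<\mu,\ \operatorname{Lip}(G-F)\le\ell\},$$
*the following holds.*

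(i) *For $G\in\mathcal U$, the inclusion $0\in G(x)+N(x)$ has exactly one solution $x(G)$ in $B(\bar x,\nu)$, and this solution lies in $B(\bar x,\nu/2)$.*

(ii) *$\|x(G_1)-x(G_2)\|\le\gamma\|G_1-G_2\|_\infty$ for all $G_1,G_2\in\mathcal U$.*

**Remark 2.1.** If all segments $[A_0,A]$, $A\in K$, consist of regular matrices, one can take $\lambda(t)=t$ and $C(t)=(1-t)A_0$. In particular, it suffices to test convex combinations of two limiting Jacobians. For $\ell>0$ the set $\mathcal U$ contains a ball of $L(D)$ around $F$, so the theorem contains [8, Theorem 2.1]. For $N=0$ and $K=\partial_BF(\bar x)$, the constant $\kappa$ is optimal: applying (ii) to $G=F-y$ gives $\|A^{-1}\|\le\gamma$ for all $A\in K$.

We identify a real $2\times2$ matrix with the pair $(a,b)\in\mathbb C^2$ for which it acts as $z\mapsto az+b\bar z$. Its determinant is $|a|^2-|b|^2$.

**Example 2.1.** Let $N=0$ and
$$K=\{(a,b)\mid a=e^{(1+i)\tau},\ 0\le\tau\le2\pi,\ |b|\le\tfrac34|a|\}.$$
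Considering $|u|\le\pi/2$ and $|u|\ge\pi/2$ separately gives $|1+e^{(1+i)u}|\ge1-e^{-\pi/2}>\frac34$ for all real $u$. Hence $K$ remains nonsingular when translated by $(e^{(1+i)\sigma},0)$, as $\sigma$ runs from $-\infty$ to a large value. After that it can be scaled to a point. So $K$ is shrinkable.

On the other hand, for any matrix $A_0$ the complex number $A_0(1)$ is a nonpositive multiple of one of the numbers $a$. Thus some segment from $A_0$ to a matrix $(a,0)\in K$ contains a singular matrix. These matrices $(a,0)$ are exactly the limiting Jacobians at $0$ of $F(z)=ze^{(1+i)\tau(|z|)}$, where $\tau(r)=\pi+\pi\sin\log\log(1/r)$.

For the proof we may assume $\bar x=0$, $F(0)=0$ and $0\in N(0)$. We need two standard facts.

**Lemma 2.1.** *Let $\mathcal M$ be a compact set of regular matrices. Then $\kappa(\cdot)$ attains a maximum on $\mathcal M$. If $c$ exceeds this maximum, then*
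$$\|x-x'\|\le c\,\|M(x-x')+v-v'\| \tag{2}$$
*for all $M$ in a neighborhood of $\mathcal M$ and all $(x,v),(x',v')\in\operatorname{gph}N$ in a neighborhood of $(0,0)$ independent of $M$.*

**Proof.** For one regular $M_0$ and $c'>\kappa(M_0)$, inequality (2) holds near $(0,0)$ with constant $c'$, by definition. On the same neighborhood it then holds for $M$ near $M_0$, with constant $c'/(1-c'\|M-M_0\|)$. In particular, $\kappa(\cdot)$ is upper semicontinuous on $\mathcal M$. Both assertions follow by compactness. □

**Lemma 2.2** (cf. [15]). *Suppose that for each $c>\kappa$ there are $\delta>0$ and a $c$-Lipschitz mapping $\xi$ on $B(0,\delta)$ such that*
$$y\in F(x)+N(x)\iff x=\xi(y)\qquad(\|x\|,\|y\|\le\delta). \tag{3}$$
*Then the conclusion of Theorem 2.1 holds.*

**Proof.** Choose $c>\kappa$ with $c\ell<1$ and $c/(1-c\ell)\le\gamma$. Take $\nu\le\delta$ with $B(0,\nu)\subset D$, and $\mu\le\min\{\delta,\nu/(2c)\}$. For $G\in\mathcal U$, the solutions in $B(0,\nu)$ are the fixed points of $x\mapsto\xi(F(x)-G(x))$. Since $\xi(0)=0$, this is a $c\ell$-contraction of $B(0,\nu)$ into $B(0,\nu/2)$, which gives (i). For $x_j=x(G_j)$ we obtain
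$$\|x_1-x_2\|\le c\ell\|x_1-x_2\|+c\|G_1-G_2\|_\infty,$$
which gives (ii). □

**Proof of Theorem 2.1.** Fix $c>\kappa$. The matrix $C_0=C(0)$ is regular. Let $s(z)$, $\|z\|<\rho$, be the Lipschitz local solution of $z\in C_0x+N(x)$. Then $(s(z),z-C_0s(z))\in\operatorname{gph}N$, and $x=s(C_0x+v)$ for all $(x,v)\in\operatorname{gph}N$ near $(0,0)$.

Apply Lemma 2.1 to $K$ and to the set of all matrices $\lambda(t)A+C(t)$. By (1), after decreasing $\rho$, we find a constant $c_0$, a ball $D_0\subset D$ and a Borel null set $Z\subset D_0$ with the following properties:

- $s(z)+w\in D_0$ whenever $\|z\|,\|w\|<\rho$.
- $F$ is differentiable at each $x^*\in D_0\setminus Z$. For $M=\lambda(t)\nabla F(x^*)+C(t)$, inequality (2) holds on the points $(s(z),z-C_0s(z))$ with constant $c_0$, and with constant $c$ if $t=1$.

By Fubini's theorem, $Z_w=\{z\mid s(z)+w\in Z\}$ is a null set for almost all $w\in\mathring B(0,\rho)$. Fix such a $w$, put $F^w(x)=F(x+w)-F(w)$, and define on $\mathring B(0,\rho)$
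$$\Phi_t(z)=z+\lambda(t)F^w(s(z))+(C(t)-C_0)s(z).$$
Then $\Phi_0=\mathrm{id}$ and $\Phi_t(0)=0$. There is a Lipschitz constant $L\ge1$ common to all $t$ and $w$. Moreover, $\operatorname{Lip}(\Phi_{t'}-\Phi_t)\to0$ as $|t'-t|\to0$, uniformly in $w$.

*Step 1: an a priori estimate.* Let $\Psi:\mathring B(0,r)\to\mathring B(0,\rho)$ be Lipschitz with $\Phi_t\circ\Psi=\mathrm{id}$. Put $\xi=s\circ\Psi$ and $v=\Psi-C_0\xi$, so that
$$y=v(y)+\lambda(t)F^w(\xi(y))+C(t)\xi(y). \tag{4}$$
If $y$ is outside the null set $\Phi_t(Z_w)$, then $x^*=\xi(y)+w\notin Z$. With the corresponding matrix $M$, (4) gives
$$y'-y=v(y')-v(y)+M(\xi(y')-\xi(y))+o(\|y'-y\|).$$
By (2), $\|\nabla\xi\|\le c_0$ almost everywhere. Hence $\xi$ is $c_0$-Lipschitz, and likewise $c$-Lipschitz if $t=1$. By (4), $\operatorname{Lip}\Psi\le L_1$ with $L_1$ independent of $t$, $w$ and $r$.

*Step 2: continuation.* Let $P(t,r)$ be the statement that there is a $\Psi$ as in Step 1 which also satisfies $\Psi\circ\Phi_t=\mathrm{id}$ on $\mathring B(0,r/L)$. Clearly $P(0,\rho)$ holds.

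Assume $P(t,r)$, and let $E=\Phi_{t'}-\Phi_t$ satisfy $\operatorname{Lip}E\le1/(2L_1)$. Then $E\circ\Psi$ is $\frac12$-Lipschitz and vanishes at $0$. For $\|y\|<r/2$, the equation $u+E(\Psi(u))=y$ therefore has a unique solution $u(y)\in\mathring B(0,r)$, which is Lipschitz in $y$. The mapping $\Psi'=\Psi\circ u$ satisfies $\Phi_{t'}\circ\Psi'=\mathrm{id}$. If $\|z\|<r/(2L)$ and $y=\Phi_{t'}(z)$, then $\Phi_t(z)$ solves the equation, so $\Psi'(y)=z$. Thus $P(t',r/2)$ holds.

After a finite number of steps, independent of $w$, we reach $P(1,r)$ with some $r>0$ independent of $w$. We may assume $L_1r<\rho$.

*Step 3: removal of the translation.* Let $w\to0$ through admissible values. By the Arzelà–Ascoli theorem, $P(1,r)$ also holds for $w=0$, with a $c$-Lipschitz $\xi=s\circ\Psi$. By (4), $y\in F(\xi(y))+N(\xi(y))$.

Conversely, let $y\in F(x)+N(x)$ with $(x,y)$ small, and put $z=C_0x+y-F(x)$. Then $x=s(z)$ and $\Phi_1(z)=y$. Hence $z=\Psi(y)$ and $x=\xi(y)$. This proves (3), and Lemma 2.2 applies. □

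## 3. The rank-one convex hull

In this section $N=0$. A function $\varphi:\mathbb R^{n\times n}\to\mathbb R$ is *rank-one convex* if it is convex on every line whose direction has rank one. Such functions are continuous, and minors are affine on these lines. For compact $K$ put
$$K^{rc}=\{M\mid\varphi(M)\le\max_K\varphi\ \text{ for all rank-one convex }\varphi\}.$$
This is a compact subset of $\operatorname{conv}K$, and $(K^{rc})^{rc}=K^{rc}$. It contains the segment between any two of its elements whose difference has rank one. Since $\bigcap_{\varepsilon>0}(K_\varepsilon)^{rc}=K^{rc}$,
$$\text{each neighborhood of }K^{rc}\text{ contains }(K_\varepsilon)^{rc}\text{ for small }\varepsilon. \tag{5}$$

A set is *contractible in $GL(n)$* if it lies in $GL(n)$ and its inclusion into $GL(n)$ is homotopic to a constant. If $\operatorname{conv}K$ is nonsingular, then $K^{rc}$ has this property. A mapping is *piecewise $C^1$* if it is a continuous selection of finitely many $C^1$ mappings.

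**Theorem 3.1.** *Let $n=2$, $F\in L(D)$ and $F(\bar x)=0$. If $\partial_BF(\bar x)^{rc}$ is contractible in $GL(2)$, then the conclusion of Theorem 2.1 holds with $N=0$ and $\kappa=\max\{\|A^{-1}\|\mid A\in\partial_BF(\bar x)\}$.*

**Theorem 3.2.** *A compact connected set $K\subset\mathbb R^{2\times2}$ is shrinkable through nonsingular matrices if and only if $K^{rc}$ is contractible in $GL(2)$.*

**Theorem 3.3.** *Theorem 3.1 remains true for $n=3$, with $GL(3)$, if $F$ is piecewise $C^1$ near $\bar x$. For each $n\ge4$ there is a piecewise linear $F$ with $F(0)=0$ such that $\partial_BF(0)^{rc}$ is contractible in $GL(n)$, but $F$ is not injective on any neighborhood of $0$.*

We begin with $n=2$. After multiplication by a reflection we may assume that determinants are positive. A compact subset of $GL^+(2)=\{|a|>|b|\}$ is contractible in $GL(2)$ exactly when $a$ has a continuous argument $\theta$ on it. Such an argument extends to a neighborhood of the set.

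In Lemmas 3.1–3.3, $K$ is compact and connected, and $\theta$ is a continuous argument of $a$ on an open set $O$ with $K^{rc}\subset O\subset GL^+(2)$.

**Lemma 3.1.** *If $A,A'\in K$ and $\det(A-A')\le0$, then $|\theta(A)-\theta(A')|<\pi$.*

**Proof.** Let $T\subset K\times K$ be the closed set on which $\det(A-A')\le0$ and $|\theta(A)-\theta(A')|\ge\pi$.

If $\det(A-A')=0$, then $[A,A']\subset K^{rc}$. On this segment $a$ is affine and nonzero, so its argument changes by less than $\pi$. If $|\theta(A)-\theta(A')|=\pi$, then $|a-a'|=|a|+|a'|>|b-b'|$, so $\det(A-A')>0$.

Hence both inequalities are strict on $T$, and $T$ is also open in the connected set $K\times K$. As $T$ misses the diagonal, it is empty. □

Given $A_1,\dots,A_m\in K$, let $\Delta$ be the standard simplex with vertices $e_1,\dots,e_m$. For $p\in\Delta$ put
$$A(p)=(a(p),b(p))=\sum_ip_iA_i,\qquad d_{ij}=\det(A_i-A_j),\qquad Q(p)=\tfrac12p^Tdp.$$
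Since $\det$ is a quadratic form, every matrix $X$ satisfies
$$\sum_jp_j\det(A_j-X)=Q(p)+\det(A(p)-X). \tag{6}$$
Let $\Sigma=\{p\in\Delta\mid Q(p)\le0\}$; it contains all vertices. Taking $X=0$ in (6) gives
$$|a(p)|^2\ge\det A(p)>-Q(p)\ge0\qquad(p\in\Sigma). \tag{7}$$
We shall often use the following observation: if finitely many points of $\Sigma$ satisfy $p^Tdq\le0$ pairwise, then their convex hull lies in $\Sigma$. Nonzero nonnegative vectors will be identified with their normalizations in $\Delta$.

The next lemma produces a so-called $T_4$ configuration. It is a case of Székelyhidi's classification [16], and the proof uses his algebraic description of these configurations.

**Lemma 3.2.** *Let $m=4$ and $d_{12},d_{34}<0<d_{13},d_{14},d_{23},d_{24}$. Suppose that $dp^*<0$ componentwise for some positive vector $p^*$. Then there is a connected set $\Gamma\subset\Sigma$ containing all vertices such that $A(\Gamma)\subset\{A_1,\dots,A_4\}^{rc}$.*

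**Proof.** For $\sigma\ge1$ consider the system
$$\sigma\sum_{j<i}d_{ij}q_j+\sum_{j>i}d_{ij}q_j=0,\qquad i=1,\dots,4.$$
Solve each equation for the variable with the negative coefficient. The system becomes $q=T_\sigma q$, with $T_\sigma$ nonnegative and irreducible. Since $T_1p^*<p^*$, the spectral radius of $T_1$ is less than $1$. The spectral radius of $T_\sigma$ tends to infinity with $\sigma$, because
$$(T_\sigma)_{24}(T_\sigma)_{42}=\sigma d_{14}d_{23}/(d_{12}d_{34}).$$
By the Perron–Frobenius theorem, the system has a positive solution $q$ for some $\sigma>1$.

Let $q^i$, $1\le i\le5$, arise from $q$ by multiplying its first $i-1$ coordinates by $\sigma$. Then $(dq^i)_i=0$ for $i\le 4$. As $d_{ii}=0$, the number $(q^i)^Tdq^i$ does not depend on $i$. It vanishes because $q^5=\sigma q^1$.

Let $p^i\in\Delta$ be the normalization of $q^i$, and put $X_i=A(p^i)$. By (6), $\det(A_i-X_i)=0$. Moreover, $p^{i+1}=(1-t_i)p^i+t_ie_i$ with $0<t_i<1$, and $p^5=p^1$.

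If $\varphi$ is rank-one convex and $\varphi(A_i)\le0$ for all $i$, then $\varphi(X_{i+1})\le(1-t_i)\varphi(X_i)$. Going once around the cycle shows that $\varphi(X_i)\le0$. Hence $\Gamma=\bigcup_i[p^i,e_i]$ has the required properties. □

The following lemma is the main step. It transfers the argument $\theta$ from the rank-one convex hull to $\Sigma$.

**Lemma 3.3.** *For any $A_1,\dots,A_m\in K$, the function $a(p)$ has a unique continuous argument $\Theta$ on $\Sigma$ with $\Theta(e_i)=\theta(A_i)$ for all $i$.*

**Proof.** The closed sets $\Sigma_i=\{p\in\Sigma\mid(dp)_i\le0\}$ cover $\Sigma$. If $p\in\Sigma_i$, then $[e_i,p]\subset\Sigma$. So on $\Sigma_i$ the function $\Theta$ has to be the continuous function
$$\Theta_i(p)=\theta(A_i)+\operatorname{Arg}(a(p)/a_i).$$
This proves uniqueness.

*The case $m\le4$.* By repeating matrices we may assume $m=4$. We must show that the locally constant function $\Theta_i-\Theta_j$ vanishes at every $p\in\Sigma_i\cap\Sigma_j$. Let $k,l$ be the other two indices.

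(a) Suppose $d_{ij}\le0$. Then the triangle with vertices $e_i,e_j,p$ lies in $\Sigma$, and Lemma 3.1 gives $\Theta_i(p)=\Theta_j(p)$.

(b) Suppose $d_{ij}>0$ and $d_{kl}p_kp_l\le0$. Put $p'=p_ke_k+p_le_l$. We have $p'\ne0$, since otherwise $(dp)_i$ or $(dp)_j$ would be positive. The numbers $(dp')_i$, $(dp')_j$, $p'^Tdp'$ and $p^Tdp'$ are all nonpositive. Hence $[p,p']\subset\Sigma_i\cap\Sigma_j$, and it suffices to compare $\Theta_i$ and $\Theta_j$ at $p'$.

There are indices $k',l'$ in the support of $p'$, possibly equal, with $d_{ik'}\le0$ and $d_{jl'}\le0$. Also $d_{k'l'}\le0$ and $p'\in\Sigma_{k'}\cap\Sigma_{l'}$. By (a), $\Theta_i=\Theta_{k'}=\Theta_{l'}=\Theta_j$ at $p'$.

(c) Now suppose that $\Theta_1(p)\ne\Theta_3(p)$ for some $p\in\Sigma_1\cap\Sigma_3$. By (a) and (b), $d_{13},d_{24},p_2,p_4>0$. Increase $p_1$ until $(dp)_3=0$, and then increase $p_3$ until $(dp)_1=0$. These moves do not increase $p^Tdp$ and stay in $\Sigma_1\cap\Sigma_3$, so the discrepancy persists.

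Now $p_2(dp)_2+p_4(dp)_4\le0$. Interchanging $2$ and $4$ if necessary, we have $p\in\Sigma_2$. Interchanging $1$ and $3$ if necessary, we have $\Theta_2(p)\ne\Theta_3(p)$. By (a) and (b) again, $d_{23},d_{14}>0$.

Put $c_{ij}=d_{ij}p_ip_j$. The relations $(dp)_1=(dp)_3=0$ and $p^Tdp\le0$ give
$$-c_{12}=c_{13}+c_{14},\qquad -c_{34}=c_{13}+c_{23},\qquad c_{13}\ge c_{24}>0.$$
Thus $p$ is positive and $d_{12},d_{34}<0$. The Cauchy–Schwarz inequality yields
$$\sqrt{d_{13}d_{24}}+\sqrt{d_{14}d_{23}}-\sqrt{d_{12}d_{34}}\le0.$$
For $p_i^*=\prod_{j\ne i}|d_{ij}|^{-1/2}$, each $(dp^*)_i$ is a positive multiple of the left-hand side. Hence $dp^*\le0$.

Replace every $b_i$ by $(1+\eta)b_i$ with small $\eta>0$. No $d_{ij}$ increases, $d_{12}$ and $d_{34}$ decrease strictly, and all signs are preserved. So $\Sigma$ can only grow, and now $dp^*<0$. The function $a(p)$ and the values $\theta(A_i)$ are unchanged. By (5), the rank-one convex hull of the four new matrices lies in $O$.

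The new $\Sigma$ is star-shaped about $p^*$, so $a(p)$ has a continuous argument $\Theta$ on it with $\Theta(e_1)=\theta(A_1)$. On the connected set $\Gamma$ of Lemma 3.2, $\Theta$ agrees with $\theta(A(p))$. Hence $\Theta(e_i)=\theta(A_i)$ for all $i$. This forces $\Theta_1(p)=\Theta(p)=\Theta_3(p)$, a contradiction.

*The case $m\ge5$.* By induction and uniqueness, $\Theta$ is defined and continuous on $\Sigma\cap\partial\Delta$, where $\partial\Delta$ is the relative boundary. Choose a two-dimensional space $W$ of vectors $u\in\mathbb R^m$ with $\sum u_i=0$ and $\sum u_ib_i=0$. For $u\in W$,
$$Q(p+tu)=Q(p)+t\,u^Tdp-t^2\Big|\sum u_ia_i\Big|^2.$$
Let $p\in\Sigma\setminus\partial\Delta$, and call a unit vector $u\in W$ admissible if $u^Tdp\le0$. The ray from $p$ in an admissible direction remains in $\Sigma$ until it meets $\partial\Delta$ at a point $q$. Define
$$\Theta(p)=\Theta(q)+\operatorname{Arg}(a(p)/a(q)). \tag{8}$$
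This is an argument of $a(p)$ depending continuously on $u$. The admissible directions form a closed half circle or a full circle, so (8) does not depend on $u$.

To prove continuity, let $p^k\to p$ with $p^k\in\Sigma\setminus\partial\Delta$, and choose admissible directions $u^k$. If $p\in\partial\Delta$, say $p_l=0$, choose them with $u^k_l\le0$. This is possible because two closed half circles meet. Passing to a subsequence, let $u^k\to u$ and let the exit points converge to $q$. Then $[p,q]\subset\Sigma$, and $\Theta(p^k)$ tends to the right-hand side of (8).

If $p\notin\partial\Delta$, this limit is $\Theta(p)$ by definition. If $p_l=0$, then $q_l=0$, so $[p,q]\subset\Sigma\cap\partial\Delta$ and the limit is again $\Theta(p)$. □

**Proof of Theorem 3.2.** If $K$ is shrinkable, then $\det(\lambda(t)A+C(t))$ has the sign of $\det C(0)$ for all $A\in K$. As a function of $A$ it is affine on rank-one lines, so it has the same sign on $K^{rc}$. The shrinking therefore contracts $K^{rc}$ in $GL(2)$.

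Conversely, let $\theta$ and $O$ be as above. By (5), the lemmas also apply to $K_\varepsilon$ for small $\varepsilon$. Cover $K$ by finitely many cubes contained in $K_\varepsilon$, with edges in the directions of the four real matrix entries. Let $A_1,\dots,A_m$ be their vertices. The determinant is affine in each entry, so
$$\det(A_i-X)>0\text{ for all }i\quad\Longrightarrow\quad\det(A-X)>0\text{ for all }A\in K. \tag{9}$$

For $\alpha\in\mathbb C$, the function
$$g_\alpha(p)=Q(p)+|a(p)-\alpha|^2=\sum_ip_i\big(|a_i-\alpha|^2-|b_i|^2\big)+|b(p)|^2$$
is convex on $\Delta$. Let $S$ be the compact set of those $\alpha$ for which $g_\alpha(p)\le0$ for some $p\in\Delta$. For such a pair we have $p\in\Sigma$ and, by (7), $|a(p)-\alpha|<|a(p)|$. Hence $\alpha\ne0$, and
$$\Theta(p)+\operatorname{Arg}(\alpha/a(p))$$
is an argument of $\alpha$. It is continuous on the compact set of these pairs. It does not depend on $p$, because $\{g_\alpha\le0\}$ is convex. So it defines a continuous argument on $S$.

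By Eilenberg's separation criterion, a compact subset of $\mathbb C\setminus\{0\}$ with a continuous argument does not separate $0$ from $\infty$. Choose a path $\alpha(t)$ in $\mathbb C\setminus S$ with $\alpha(0)=0$ and $|\alpha(1)|>\max_i\|A_i\|$. By (6) and the minimax theorem,
$$\sup_{\beta\in\mathbb C}\min_i\det\big(A_i-(\alpha(t),\beta)\big)=\min_{p\in\Delta}g_{\alpha(t)}(p)>0.$$
Thus the set of $\beta$ with $|b_i-\beta|<|a_i-\alpha(t)|$ for all $i$ is nonempty and convex, and it contains $0$ for $t=0$ and $t=1$. The inequalities are strict, so a partition of unity gives a continuous selection $\beta(t)$ with $\beta(0)=\beta(1)=0$.

By (9), $K-(\alpha(t),\beta(t))$ is nonsingular for all $t$. Finally, $\lambda K-(\alpha(1),0)$ is nonsingular for $0\le\lambda\le1$. Hence $K$ is shrinkable. □

To remove connectedness we use the following result. The essential range of $\nabla F$ is the smallest closed set that contains $\nabla F(x)$ for almost all $x$.

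**Lemma 3.4** (Kirchheim and Székelyhidi [9]). *If $F$ is a Lipschitz mapping from an open disc to $\mathbb R^2$, then the rank-one convex hull of the essential range of $\nabla F$ is connected.* □

**Proof of Theorem 3.1.** We may assume that $a$ has a continuous argument on an open set $O\subset GL^+(2)$ containing $\partial_BF(\bar x)^{rc}$. Let $R$ be the essential range of $\nabla F$ on a small disc around $\bar x$. By (5), $R^{rc}\subset O$. By Lemma 3.4 and Theorem 3.2, $R^{rc}$ is shrinkable. So is its subset $R\cap\partial_BF(\bar x)$, which satisfies (1) by compactness. Theorem 2.1 completes the proof. □

**Corollary 3.1.** *Let $n$ be arbitrary, $F\in L(D)$ and $F(\bar x)=0$. Divide the coordinates into consecutive blocks of sizes $n_j\in\{1,2\}$. Suppose that block Gaussian elimination, applied to any $A\in\partial_BF(\bar x)$, has its $j$th pivot in a fixed compact connected set $K_j$ with $K_j^{rc}$ contractible in $GL(n_j)$. Then the conclusion of Theorem 3.1 holds.*

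**Proof.** We show by induction on the number of blocks that every compact set with this pivot property is shrinkable. By the proof of Theorem 3.2 (trivially if $n_j=1$), the last pivot set remains nonsingular along a path of translations that ends at an arbitrarily large multiple of an orthogonal matrix.

Add this path to the last diagonal block of $A$. Only the last pivot changes, so the matrices remain nonsingular. Now keep this translation fixed. Follow the dilations and translations that shrink the remaining leading principal submatrices, applying the dilations to all of $A$. By compactness, the full matrices remain nonsingular if the multiple was chosen large enough. □

For Theorem 3.3 we need a property of loops of $3\times3$ matrices. Consider matrices
$$M=\begin{pmatrix}A&0\\ c&1\end{pmatrix},\qquad A\in GL^+(2),\quad c\in\mathbb R^{1\times2}. \tag{10}$$
The *winding number* of a loop of such matrices is that of $t\mapsto A(t)h$, for any $h\in\mathbb C\setminus\{0\}$. A loop with winding number $k$ is homotopic in $GL(3)$ to $k$ full rotations about the third axis. It is therefore null-homotopic exactly when $k$ is even.

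**Lemma 3.5.** *Let $\mathcal L$ be a set of matrices of the form* (10) *that contains every rank-one segment with endpoints in $\mathcal L$. If $\mathcal L$ contains a loop with winding number $2k>0$, then it contains a loop with winding number $k$.*

**Proof.** Let the loop $M(t)$ have period $1$, and let $\Lambda(t,\phi)$ be a continuous logarithm of $A(t)e^{i\phi}$. For $(u,v,\phi)\in\mathbb R\times[0,1]\times\mathbb R$ put $t=u-v/2$, $t'=u+v/2$ and
$$\Xi=\big(\Lambda(t',\phi)-\Lambda(t,\phi)-2\pi ik,\ \ (c(t')-c(t))(\cos\phi,\sin\phi)^T\big)\in\mathbb C\times\mathbb R.$$
The substitution $(u,v)\mapsto(u+\frac12,1-v)$ changes the sign of both components. The substitution $\phi\mapsto\phi+\pi$ changes the sign of the second component only. So $\Xi$ is a section of a vector bundle of rank three over the compact three-manifold obtained by factoring out these substitutions. Another section of this bundle is
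$$\Xi_0=\big(\sin2\pi u+i(2v-1),\ \sin(2\pi u+\phi)\big).$$
It has exactly one zero on the quotient, and this zero is nondegenerate.

On the boundary $v\in\{0,1\}$, the first components of $\Xi$ and $\Xi_0$ have imaginary parts of the same nonzero sign. The linear homotopy between the two sections thus has no zeros on the boundary. By invariance of the intersection number modulo $2$, $\Xi$ has a zero.

At this zero, $M(t')-M(t)$ annihilates $(e^{i\phi},0)$ and $(0,0,1)$, so it has rank at most one. Close the arc from $M(t)$ to $M(t')$ by the segment between them. On the segment $Ae^{i\phi}$ is constant, so the resulting loop has winding number $k$. □

**Proof of Theorem 3.3.** *The case $n=3$.* We use two known facts on piecewise $C^1$ mappings ([14], [3, Section 4.6]). First, the directional derivative $P=F'(\bar x;\cdot)$ is piecewise linear, with pieces in $\partial_BF(\bar x)$. Second, if $P$ is bijective and the determinants on $\partial_BF(\bar x)$ have a common nonzero sign, then $F$ has a Lipschitz local inverse.

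The sign condition holds by contractibility. A Lipschitz local inverse has Jacobian $(\nabla F)^{-1}$ almost everywhere, and so satisfies the hypothesis of Lemma 2.2. It remains to show that $P$ is bijective.

Take a simplicial fan on whose cones $P$ is linear. By the sign condition, $P$ is a local homeomorphism off the rays of the fan. Near a nonzero point of a ray, linear changes of coordinates in source and target bring all adjacent pieces into the form (10). Then
$$P(z,t)=(P_1(z),\,t+P_2(z)),$$
where the positively homogeneous mapping $P_1$ induces a covering of the circle, of some degree $j\ge1$.

Join consecutive pieces by their rank-one segments. This gives a loop in the correspondingly transformed rank-one convex hull. Let $z$ run around the unit circle, pausing at each sector boundary while the segment is traversed. Since
$$P_1(z)=az\Big(1+\frac{b\bar z}{az}\Big)$$
and the last factor has positive real part, the loop has winding number $j-1$.

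If $j>1$, repeated use of Lemma 3.5 yields a loop with odd winding number in the hull. This contradicts contractibility in $GL(3)$. So $j=1$ at each ray, and $P/\|P\|$ is a local homeomorphism of the two-sphere. It is therefore a homeomorphism, and $P$ is bijective.

*The case $n\ge4$.* Let $\omega=e^{2\pi i/7}$ and $s_j=\sin(j\pi/7)$. For $k=2,3$, let $W_k:\mathbb C\to\mathbb C$ be real linear on each sector between $\omega^j$ and $\omega^{j+1}$, with $W_k(\omega^j)=\omega^{kj}$. Its Jacobian on the $j$th sector is
$$(a_k\omega^{(k-1)j},\ b_k\omega^{(k+1)j}),\qquad |a_k|=s_{k+1}/s_2,\quad |b_k|=s_{k-1}/s_2.$$
On $\mathbb C\times\mathbb C\times\mathbb R^{n-4}$ define
$$F(z,w,x')=(W_3(z),\ w+W_2(z),\ x').$$
As $W_3$ is three-to-one off the origin, $F$ is not injective near $0$. Its seven Jacobians $M_j$ have positive determinant, and cyclically consecutive ones differ by rank one.

Let $V_j$ be the Jacobians of $W_2$; they are submatrices of the $M_j$. Then
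$$\det(V_{j+l}-V_j)=4(s_3^2s_l^2-s_1^2s_{3l}^2)/s_2^2,$$
which vanishes for $l=\pm1$ and is positive for $l=\pm2,\pm3$.

Let $q(M)$ be the corresponding $2\times2$ minor. Any multiple of $q$ plus an affine function is rank-one convex. By separation, each $M\in\{M_j\}^{rc}$ therefore satisfies $M=\sum p_jM_j$ and $q(M)=\sum p_jq(M_j)$ for some probability vector $p$. By (6), this means
$$\sum_{i,j} p_ip_j\det(V_i-V_j)=0,$$
so $p$ is supported on two consecutive indices. The same applies to the mean of two such vectors representing $M$, so $p$ is unique.

Hence the hull is the simple closed polygon through the $M_j$. It is nonsingular, since the determinant is affine on its edges. Along the polygon, the block belonging to $W_3$ has winding number $2$. Scaling the block belonging to $W_2$ to zero shows that the polygon is homotopic to two full rotations in a plane. It is thus contractible in $GL(n)$. □

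**Remark 3.1.** The hypothesis of Theorem 3.1 is not necessary. The mapping $z\mapsto ze^{i\log|z|}$ is bi-Lipschitz, but its Jacobians along a ray trace a loop on which $a=(1+i/2)e^{i\log|z|}$ winds around $0$.

## 4. Stability of stationary points

Consider the program
$$P(f):\quad\min f_0(z)\quad\text{s.t.}\quad f_i(z)=0\ \ (1\le i\le l),\qquad f_i(z)\le0\ \ (l<i\le m),$$
where the $f_i$ have Lipschitz gradients on an open ball $V\subset\mathbb R^n$. Let $\|f\|_1$ be the supremum over $V$ of all $|f_i|$ and $\|\nabla f_i\|$. Let $\|f\|_{1,1}$ be the maximum of $\|f\|_1$ and the numbers $\operatorname{Lip}\nabla f_i$.

For $y\in\mathbb R^m$ put $\eta_i=y_i$ if $i\le l$, and $\eta_i=\max\{y_i,0\}$ if $i>l$. The *stationary points* of $P(f)$ are the zeros of Kojima's mapping [10],
$$F_f(z,y)=\Big(\nabla f_0(z)+\sum_{i=1}^m\eta_i\nabla f_i(z),\ \ (y_i-\eta_i-f_i(z))_{i=1}^m\Big).$$

Fix a stationary point $\bar x=(\bar z,\bar y)$, and put $h=\nabla f_0+\sum\bar\eta_i\nabla f_i$. The elements of $\partial_Bh(\bar z)$ are the limiting Hessians of the Lagrangian. Let $J$ be the Jacobian of $(f_1,\dots,f_m)$ at $\bar z$.

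Let $\mathcal E$ be the set of diagonal zero-one matrices $E$ of order $m$ with $E_{ii}=1$ if $i\le l$ or $\bar y_i>0$, and $E_{ii}=0$ if $i>l$ and $\bar y_i<0$. We say that $H\in\mathbb R^{n\times n}$ satisfies *Kojima's condition* if the determinants of
$$M(H,E)=\begin{pmatrix}H&J^TE\\-J&I-E\end{pmatrix},\qquad E\in\mathcal E,$$
have a common nonzero sign.

**Theorem 4.1.** *Suppose there is a matrix $H_0$ such that $(1-t)H_0+tH$ satisfies Kojima's condition for all $H\in\partial_Bh(\bar z)$ and $t\in[0,1]$. Then there are $\mu,\nu,\gamma>0$ with the following properties.*

(i) *If $\|g-f\|_{1,1}<\mu$, then $P(g)$ has exactly one stationary point $x(g)$ in $B(\bar x,\nu)$.*

(ii) *Any two such $g,g'$ satisfy $\|x(g)-x(g')\|\le\gamma\|g-g'\|_1$.*

**Proof.** On $D=V\times\mathring B(\bar y,1)$ write $F_f=F+N$, where $F(z,y)=(h(z),0)$.

Let $H$ satisfy Kojima's condition. We claim that $\operatorname{diag}(H,0)$ is regular. The corresponding linearized problem is the equation with left-hand side
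$$F_f(z,y)+(H(z-\bar z)-h(z),\,0).$$
Outside a null set, its Jacobians approach $\{M(H,E)\mid E\in\mathcal E\}$ as $(z,y)\to\bar x$. The convex hull of this set is nonsingular, because $\det M(H,E)$ is affine in each diagonal entry of $E$ (cf. [8, Lemma 3.2]). Theorem 2.1 for equations proves the claim.

By Remark 2.1, $\partial_BF(\bar x)$ is therefore shrinkable. Apply Theorem 2.1, with some $\ell>0$, to $G=F+F_g-F_f$. Since $\eta$ is bounded and Lipschitz on $D$, there is a constant $c$ with
$$\|F_g-F_f\|_L\le c\|g-f\|_{1,1},\qquad \|F_g-F_{g'}\|_\infty\le c\|g-g'\|_1.$$
This gives (i) and (ii). □

**Remark 4.1.** The hypothesis is strictly weaker than Kojima's condition on $\operatorname{conv}\partial_Bh(\bar z)$. Take the unconstrained problem near $0\in\mathbb C$ with
$$f_0(z)=\tfrac12\operatorname{Re}\big(e^{-i\phi(|z|)}z^2\big),\qquad \phi(r)=\tfrac{2\pi}{3}\sin\log\log(1/r).$$
The limiting Hessians are the reflections $z\mapsto e^{i\phi}\bar z$ with $|\phi|\le2\pi/3$. Their convex hull contains the zero matrix, whereas all segments joining them to $z\mapsto\bar z$ are nonsingular.
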